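# Where does the bivariate moving sum peak? A sharp skewness–kurtosis condition for locating joint changes in expectation and variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency of bivariate change point detection is characterized. The moving sum method of Messer compares means and variances in adjacent windows, studentizes both differences locally, and maximizes the Euclidean length of the resulting vector. We ask whether the systematic part of this length peaks at the change point. It always does if only one parameter changes. For joint changes the answer depends on the skewness $\gamma$ and the kurtosis $\kappa$. The method is consistent for all changes within a location-scale family if and only if $\kappa\ge K(\gamma)$, where $K(0)=1.5110\ldots$ is a root of a cubic and $\frac32+\frac87\gamma^2<K(\gamma)\le3+\frac87\gamma^2$. On and above this curve the location error is bounded in probability. Below it, some changes are missed and replaced by at least two false ones. Maximizing the Mahalanobis length instead is consistent on a strictly larger region, which contains all unimodal distributions.

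## 1 Introduction

Moving sum (MOSUM) methods compare the data in two adjacent windows and locate a change at a maximizer of the resulting process. This presupposes that the systematic part of the process peaks at the change. For a difference of means that part is a triangle. For nonlinear parameters and locally estimated scalings the matter is less clear, because a window that overlaps the change estimates the parameters of a mixture.

We study this question for the bivariate method of Messer (2022), which detects changes in both the expectation $\mu$ and the variance $\sigma^2$. A change in $\mu$ produces false peaks in the variance component. Messer therefore maximizes the Euclidean length of both components, and observes in normal examples that its systematic part is largest at the change. No proof of this property, or of consistency of the estimates, is given there.

Regarding the mean component, we mention Eichinger and Kirch (2018) for localization rates, and Levajković and Messer (2021, Lemma 3.3), who show that the studentized signal is monotone on both sides of a change. For general parameters the closest work is Kirch and Reckrühm (2022). For their MOSUM-Wald statistic they show that the error is smaller than the window size (Theorem 3.2). Their sharper rates concern a score statistic whose weight matrix is held fixed near each change, and they note that time dependent covariance estimators are outside the scope of that analysis. For cumulative sums of $U$-statistics, including the variance, Dehling et al. (2026) give sufficient conditions for a correct peak, and examples of inconsistency. For other joint estimators we refer to Cui et al. (2025) and Luo et al. (2026).

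We obtain three results. First, we determine exactly the distributional shapes for which the Euclidean length always peaks at the change. Second, we show that the Mahalanobis length, i.e., the Wald statistic with local covariance estimates, peaks correctly for strictly more shapes. Third, in both cases the error is $O_P(1)$ observations under four moments. This is the order attained by maximum likelihood with known distributions (Hinkley, 1970).

Section 2 explains the phenomenon. Sections 3 and 4 introduce the model and the statistics. The two lengths are treated in Sections 5 and 6, and the algorithm in Section 7. Section 8 contains examples. All proofs are collected in the Appendix.

## 2 The idea of the overshoot

Consider Bernoulli variables whose success probability jumps from $0.01$ to $0.8$. At the change, the squared Euclidean length divided by the window size is asymptotically
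$$\frac{0.79^2}{0.0099+0.16}+\frac{0.1501^2}{0.00951+0.0576}\approx4.01 .$$
Now move the windows $0.38$ window lengths to the left, so that the right window contains equally many zeros and ones. Its variance is then maximal. At the same time its squared deviations from the mean all coincide, so this variance appears to be estimated without error. The value becomes
$$\frac{0.49^2}{0.0099+0.25}+\frac{0.2401^2}{0.00951+0}\approx6.99 .$$
Thus the maximum lies in the wrong place, however large the sample.

Here a nearly constant section is mixed with a more variable one. Our main step is to show that this is the worst case: if a distribution overshoots next to any section, then it overshoots next to a nearly constant one.

## 3 The model

We use the model $\mathcal M$ of Messer (2022). Fix integers $0=c_0<c_1<\dots<c_{|C|}<c_{|C|+1}=T$, and let $C=\{c_1,\dots,c_{|C|}\}$. We observe independent random variables $X_1,\dots,X_{nT}$ and let $n\to\infty$. The section $nc_{u-1}<i\le nc_u$ is taken from a sequence with constant expectation $\mu_u$, constant variance $\sigma_u^2>0$, finite fourth moments, and periodically varying distribution. Adjacent sections differ in $(\mu_u,\sigma_u^2)$.

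The *section law* $P_u$ is the average of the distributions over one period. For i.i.d. sections it is the common distribution. For a law with centered moments $\mu^{\{3\}}$ and $\mu^{\{4\}}$ set
$$\nu^2=\mu^{\{4\}}-\sigma^4,\qquad \gamma=\frac{\mu^{\{3\}}}{\sigma^3},\qquad\kappa=\frac{\mu^{\{4\}}}{\sigma^4},\qquad\Sigma=\begin{pmatrix}\sigma^2&\mu^{\{3\}}\\\mu^{\{3\}}&\nu^2\end{pmatrix}.$$
All section laws are assumed to satisfy $\nu^2>0$. Whenever the Mahalanobis length is used we also assume that $\Sigma$ is regular, which only excludes two-point laws.

The window size is $nh$, for a fixed integer $h$ with $T\ge4h$ and $c_{u+1}-c_u\ge2h$ for all $u$.

## 4 The moving sum processes

**The statistics.** For $nh\le k\le n(T-h)$, the subscripts $\ell$ and $r$ mark empirical parameters of the windows $(k-nh,k]$ and $(k,k+nh]$. Set
$$J_k=\sqrt{nh}\left(\frac{\hat\mu_r-\hat\mu_\ell}{(\hat\sigma_r^2+\hat\sigma_\ell^2)^{1/2}},\ \frac{\hat\sigma_r^2-\hat\sigma_\ell^2}{(\hat\nu_r^2+\hat\nu_\ell^2)^{1/2}}\right)^{\mathsf T}.$$
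Let $d_I(J_k)$ be the Euclidean length. Let $d_{\hat\Gamma}(J_k)=(J_k^{\mathsf T}\hat\Gamma^{-1}J_k)^{1/2}$ be the Mahalanobis length, where $\hat\Gamma$ is the correlation matrix of $\hat\Sigma_\ell+\hat\Sigma_r$. Undefined values are set to zero.

**The profiles.** Let one window lie in a section with law $P_1$, and let a proportion $\lambda$ of the other lie in a section with law $P_2$. A tilde marks the parameters of $\tilde P=(1-\lambda)P_1+\lambda P_2$. With $\vartheta=(\tilde\mu-\mu_1,\tilde\sigma^2-\sigma_1^2)^{\mathsf T}$, the limits of the squared lengths divided by $nh$ are the *profiles*
$$F_{12}(\lambda)=\frac{(\tilde\mu-\mu_1)^2}{\sigma_1^2+\tilde\sigma^2}+\frac{(\tilde\sigma^2-\sigma_1^2)^2}{\nu_1^2+\tilde\nu^2},\qquad F^\Gamma_{12}(\lambda)=\vartheta^{\mathsf T}(\Sigma_1+\tilde\Sigma)^{-1}\vartheta .$$
The change point corresponds to $\lambda=1$. Its other side is described by $F_{21}$ and $F^\Gamma_{21}$.

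**Definition 4.1.** A profile $F$ is *peaked* if, for some $\eta>0$, it satisfies $F(\lambda)\le F(1)-\eta(1-\lambda)$ on $[0,1]$. It *overshoots* if $F(\lambda)>F(1)$ for some $\lambda$.

## 5 The Euclidean profile

For $\beta>0$, $\gamma\in\mathbb R$, $\delta\ne0$ and $\varepsilon\in(0,1)$, write $\lambda=1-\varepsilon$, $D=\delta^2$ and $y=\varepsilon D$. Define
$$\Phi(\delta,\varepsilon)=\beta+4\varepsilon\delta\gamma+4\varepsilon^2D+\varepsilon(D-2y-1)^2-\frac{\lambda(1+y)^2}{\beta^{-1}+y(1+D)/(1+y)}.\tag{1}$$
The sign of $\Phi$ is that of $F_{12}(1)-F_{12}(\lambda)$ when $P_1$ is a point mass and $P_2$ has skewness $\gamma$ and kurtosis $\beta+1$. Here $\delta$ is the change in expectation in units of $\sigma_2$.

**Definition 5.1.** A pair $(\gamma,\kappa)$, and every law with this skewness and kurtosis, is *admissible* if (1) with $\beta=\kappa-1$ is nonnegative for all $\delta$ and $\varepsilon$.

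**Proposition 5.2.** *There is an even function $K$ such that $(\gamma,\kappa)$ is admissible if and only if $\kappa\ge K(\gamma)$. The value $K(0)=\kappa^*=1.5110\ldots$ is the root in $(1,2)$ of $\kappa^3-11\kappa^2+15\kappa-1$, and*
$$\tfrac32+\tfrac87\gamma^2<K(\gamma)\le3+\tfrac87\gamma^2 .\tag{2}$$

In particular $K(\gamma)/\gamma^2\to8/7$ as $|\gamma|\to\infty$. The next theorem shows that the point mass decides the question for all neighbors.

**Theorem 5.3.**

(a) *If $P_2$ is admissible, then $F_{12}$ is peaked for every $P_1$ with $(\mu_1,\sigma_1^2)\neq(\mu_2,\sigma_2^2)$.*

(b) *If $P_2$ is not admissible, then $F_{12}$ overshoots for some $P_1$ in the location-scale family of $P_2$.*

Special types of change need less.

**Corollary 5.4.** *The profile $F_{12}$ is peaked in each of the following cases:*

(a) *$\mu_1=\mu_2$ or $\sigma_1^2=\sigma_2^2$;*

(b) *$(\mu_2-\mu_1)(\mu_2^{\{3\}}-\mu_1^{\{3\}})\ge0$ and $\kappa_2\ge\kappa^*$.*

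By (a), the false variance peaks caused by a pure change in expectation never win. This confirms the motivation of the bivariate method for all distributions. An overshoot requires both parameters to change.

## 6 The Mahalanobis profile

Messer (2022) uses $d_{\hat\Gamma}$ for testing, but always $d_I$ for locating. For the position of the peak, $d_{\hat\Gamma}$ is the safer choice.

**Theorem 6.1.** *The profile $F^\Gamma_{12}$ is peaked in each of the following cases:*

(a) *$F^\Gamma_{12}(1)>1$;*

(b) *$\kappa_u\ge\frac32+\gamma_u^2$ for $u=1,2$.*

By (a), strong changes need no condition on the shape. By (2), condition (b) is strictly weaker than admissibility. Klaassen et al. (2000) proved that every unimodal law with finite fourth moment and positive variance satisfies $\kappa-\gamma^2\ge189/125$. Hence (b) covers all unimodal laws.

Some condition is needed. An overshooting Mahalanobis profile is given after the proof.

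## 7 Change point detection

Let $\mathscr R$ be one of the rejection areas of Messer (2022): the set on which $d_I$, $d_{\hat\Gamma}$ or the maximum norm exceeds a threshold $Q_n$. Let $d\in\{d_I,d_{\hat\Gamma}\}$. For $d=d_I$ the following is Messer's algorithm.

**Algorithm 7.1.** Start with all $k\in\{nh,\dots,n(T-h)\}$ available and $\hat C=\emptyset$. Among the available $k$ with $J_k\in\mathscr R$, take the smallest maximizer $\hat k$ of $d(J_k)$. Add it to $\hat C$ and remove $\{\hat k-nh+1,\dots,\hat k+nh\}$. Repeat until no such $k$ is left.

Write $\hat k_1<\hat k_2<\dots$ for the elements of $\hat C$. The profiles below are those belonging to $d$.

**Theorem 7.2.** *Let $Q_n=o(\sqrt n)$.*

(a) *Suppose that both profiles at every change point are peaked and that $Q_n\to\infty$. Then*
$$\mathbb P(|\hat C|=|C|)\to1\qquad\text{and}\qquad\hat k_u-nc_u=O_P(1)\quad\text{for all }u.\tag{3}$$

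(b) *Suppose that $C=\{c\}$ and that one of the two profiles overshoots. Then there is $\eta>0$ such that, almost surely for large $n$, we have $|\hat C|\ge2$ and $|\hat k-nc|\ge\eta n$ for all $\hat k\in\hat C$.*

The condition $Q_n\to\infty$ only serves to remove the false alarms of a test at fixed level. Call the algorithm *consistent* if (3) holds with $o_P(n)$ in place of $O_P(1)$. We arrive at the main result.

**Theorem 7.3.** *Let $\mathcal F$ be a union of location-scale families, and let $Q_n\to\infty$ with $Q_n=o(\sqrt n)$. For $d=d_I$ the following are equivalent.*

(i) *The algorithm is consistent for every process in $\mathcal M$ with section laws in $\mathcal F$.*

(ii) *Statement (3) holds for every such process.*

(iii) *Every law in $\mathcal F$ satisfies $\kappa\ge K(\gamma)$.*

*For $d=d_{\hat\Gamma}$, statement (ii) holds whenever every law in $\mathcal F$ satisfies $\kappa\ge\frac32+\gamma^2$.*

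## 8 Examples

The table shows whether all location-scale changes are estimated consistently.

| shape | $\gamma^2$ | $\kappa$ | $d_I$ | $d_{\hat\Gamma}$ |
|---|---|---|---|---|
| normal | $0$ | $3$ | yes | yes |
| uniform | $0$ | $9/5$ | yes | yes |
| gamma with shape $s$ | $4/s$ | $3+6/s$ | yes | yes |
| arcsine | $0$ | $3/2$ | no | yes |
| density $2(1-x)$ on $[0,1]$ | $8/25$ | $12/5$ | no | yes |

The first three rows are the i.i.d. settings simulated in Messer (2022). The last two show that neither symmetry nor log-concavity suffices for $d_I$. For the last row take $\delta=-(18/25)^{1/2}$. Then (A3) below gives $\Phi/\varepsilon\to1.889664-1.92<0$ as $\varepsilon\to0$. Changes in a Poisson mean are covered by Corollary 5.4(b).

The displacement can be large. In the example of Section 2, the first summand of either profile never exceeds $3.68$. The second is below $2.70$ for $F_{12}$ on $[3/4,1]$, and below $0.40$ for $F_{21}$ on $[0,1]$. So the first estimate is eventually more than a quarter of a window too early.

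## 9 Discussion

We determined when the bivariate MOSUM locates changes consistently. The answer depends only on skewness and kurtosis, and there is no intermediate behavior over a location-scale family. Either all changes are located up to $O_P(1)$ observations, or some change is missed by a fixed fraction of the window.

The remedy is inexpensive. The length $d_{\hat\Gamma}$ is already computed for the elliptic test, and maximizing it leaves the test unchanged.

Two questions remain. For $\gamma\neq0$ the curve $K$ is determined by (1), but we have no closed form for it. For the Mahalanobis length we gave sufficient conditions and a counterexample, but not the exact region.

## Appendix

### ad Section 4

The profiles are invariant under a common change of location and scale, so we take $\mu_1=0$ and $\sigma_2^2=1$. Throughout, $0<\lambda<1$ and
$$\delta=\mu_2,\quad a=\sigma_1^2,\quad\alpha=\nu_1^2,\quad\beta=\nu_2^2=\kappa_2-1,\quad\gamma=\gamma_2,$$
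$$\varepsilon=1-\lambda,\quad D=\delta^2,\quad y=\varepsilon D,\quad\Delta=1-a,\quad S=1+a,\quad W=D-2y-\Delta .$$
Conditioning on the component of the mixture gives
$$\tilde\mu=\lambda\delta,\qquad\tilde\sigma^2=a+\lambda(\Delta+y),\qquad\tilde\nu^2=\varepsilon B_1+\lambda B+\lambda\varepsilon W^2,$$
where
$$B_1=\operatorname{Var}_{P_1}(X^2-2\lambda\delta X)=\alpha-4\lambda\delta\mu_1^{\{3\}}+4\lambda^2Da,\qquad B=\beta+4\varepsilon\delta\gamma+4\varepsilon^2D.$$
Therefore
$$F_{12}(1)-F_{12}(\lambda)=G+\frac{\Delta^2}{\alpha+\beta}-\frac{\lambda^2(\Delta+y)^2}{\alpha+\tilde\nu^2},\tag{A1}$$
where the contribution of the mean component is
$$G=\frac DS-\frac{\lambda^2D}{\lambda(\Delta+y)+2a}=y\Big(\frac1S+\lambda U\Big),\qquad U=\frac{\lambda D+2a}{S\,[\lambda(\Delta+y)+2a]}.$$

Every profile is continuous with $F(0)=0<F(1)$. Hence it is peaked as soon as $F(1)-F(\lambda)\ge\eta\lambda\varepsilon$ on $(0,1)$ for some $\eta>0$.

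### ad Section 5

Put
$$L=\lambda D,\quad r=\frac{1+y}{1+D},\quad G_0=\frac yr,\quad W_0=D-2y-1,\quad H=\frac{(1+y)^2}{\beta^{-1}+G_0}.$$
Then $\Phi=B+\varepsilon W_0^2-\lambda H$, and
$$H=\min_z\Big[z^2\beta+\frac{(1+y-z)^2}{G_0}\Big],\qquad\text{attained at }z_0=\frac{1+y}{1+\beta G_0}.\tag{A2}$$

**Lemma A.1.** *If $\beta\ge1/2$, then $\lambda z_0^2\le1$. Consequently $\Phi$ is nondecreasing in $\beta$ on $[1/2,\infty)$.*

**Proof:** We have $z_0\le2(1+y)^2/(2+3y+yD)$. Further,
$$2+3y+yD-(1+\lambda)(1+y)^2=yD+\varepsilon(1+y)^2-y-2y^2\ge2y(1+y)-y-2y^2\ge0 .$$
So $z_0\le2/(1+\lambda)\le\lambda^{-1/2}$. Finally, $\partial\Phi/\partial\beta=1-\lambda z_0^2$. ∎

**Proof of Proposition 5.2:** The identity $H=\beta+yr-y(\beta-r)^2/(r+\beta y)$ gives
$$\frac\Phi\varepsilon=\beta+4\delta\gamma+4y+W_0^2-Lr+L\frac{(\beta-r)^2}{r+\beta y}.$$
In particular,
$$\lim_{\varepsilon\to0}\frac\Phi\varepsilon=\pi_\beta(D)+4\delta\gamma,\qquad\pi_\beta(D)=(\beta^2+1)D^2+(\beta^2-2\beta-2)D+\beta+1.\tag{A3}$$

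*The case $\gamma=0$.* The discriminant of $\pi_\beta$ is $\beta(\beta^3-8\beta^2-4\beta+4)$. The cubic decreases on $[0,1]$ and vanishes at $\beta^*=\kappa^*-1\in(0.511,0.512)$. For $\beta<\beta^*$ the polynomial $\pi_\beta$ has two distinct positive roots, so admissibility fails.

For the converse it suffices, by Lemma A.1, to take $\beta=\beta^*$. Then $\pi_\beta\ge0$. With $\xi=L/(1+y)$ we have $r=1/(1+\xi)$ and
$$\frac\Phi\varepsilon=\beta+4y+(1+y)^2(\xi-1)^2-(1+y)(1-r)+\xi(\beta-r)^2\frac{1+y}{r+\beta y}.$$
This is positive for $\xi\ge2$. For fixed $\xi<2$ we have $r>1/3$ and $\beta-r<1/5$. The derivative of the right side in $y\ge0$ is then at least
$$3-\xi\frac{(\beta-r)^3}{(r+\beta y)^2}\ge3-\frac{18}{125}>0 .$$
Its value at $y=0$ is $\pi_\beta(\xi)\ge0$. Thus $K(0)=\kappa^*$.

*The upper bound.* Let $\beta\ge2+\frac87\gamma^2$. If $y\le1$, take $z=1-y$ in (A2), which gives $H\le(1-y)\beta+4yr$. Using $\gamma^2(1+L)+4\delta\gamma\ge-4(L+y)/(1+L)$ and $r\le(1+y)/(1+L)$, we obtain
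$$\frac\Phi\varepsilon\ge\beta(1+L)+4\delta\gamma+4y-4Lr\ge2(1+L)-\frac{8L}{1+L}\ge0 .$$

If $y>1$, take $z=0$, which gives $H\le r(y+3)$. Put $x=\varepsilon\delta$. We have $r\le\min(1,2\varepsilon)$ and $\lambda ry=\frac\varepsilon2(1+y+rW_0)$. Hence
$$\lambda H\le\tfrac12x^2+\varepsilon W_0^2+\tfrac9{16}\varepsilon+6\lambda\varepsilon\le\tfrac12x^2+\varepsilon W_0^2+2 .$$
On the other hand, $B\ge2+\frac12x^2+\frac87(\gamma+\frac74x)^2$. So $\Phi\ge0$.

*The function $K$.* Replacing $\delta$ by $-\delta$ shows that admissibility depends on $\gamma$ only through $|\gamma|$. Averaging over $\pm\delta$ shows that it implies admissibility of $(0,\kappa)$, so that $\beta\ge\beta^*>1/2$. By Lemma A.1 and the upper bound, the admissible $\kappa$ form a nonempty closed half-line.

*The lower bound.* Let $(\gamma,\kappa)$ be admissible with $\gamma\ne0$. For $y>0$ choose $D=1+2y$ and $\varepsilon=y/D$. Then $W_0=0$ and $G_0=2y$, and $x^2=y^2/(1+2y)$ ranges over $(0,\infty)$. As $\beta>1/2$,
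$$\beta+4x\gamma+4x^2\ge\lambda H>\frac{(1+y)^2}{2(1+2y)}=\frac{1+x^2}2 .$$
The choice $x=-4\gamma/7$ yields $\beta>\frac12+\frac87\gamma^2$. ∎

We prepare the proof of Theorem 5.3 by two lemmas. The first removes the higher moments of $P_1$.

**Lemma A.2.** *Let $z,p\ge0$ and $\tilde G>0$ satisfy $\lambda z^2\le1$, $|\Delta+y|\le z|\Delta|+p$ and*
$$z^2\beta+\frac{p^2}{\tilde G}\le\frac{B+\varepsilon W^2}\lambda+2ay.\tag{A4}$$
*Then $F_{12}(1)-F_{12}(\lambda)\ge G-\tilde G$.*

**Proof:** We have $\alpha+B_1\ge\frac12\operatorname{Var}_{P_1}(2\lambda\delta X)=2\lambda^2Da$. Hence
$$\frac{\alpha+\tilde\nu^2}{\lambda^2}=\frac\alpha\lambda+\frac{\varepsilon(\alpha+B_1)}{\lambda^2}+\frac{B+\varepsilon W^2}\lambda\ge z^2(\alpha+\beta)+\frac{p^2}{\tilde G}.$$
By Cauchy–Schwarz, $(\Delta+y)^2$ is at most the right side times $\Delta^2/(\alpha+\beta)+\tilde G$. Now use (A1). ∎

The second lemma compares the given configuration with one in which $P_1$ is a point mass. Let $0<a<1$ and $\delta\ne0$. By the intermediate value theorem there is $\tau\in(1,1/\Delta)$ with
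$$1-\tau\Delta=D\tau(\tau-1)(\tau^2+\tau+1-2\varepsilon).\tag{A5}$$
Set $\delta'=\tau^2\delta$ and $\varepsilon'=\varepsilon/\tau^2$, and mark all quantities evaluated at $(\delta',\varepsilon')$ by a prime. Equation (A5) says that $W_0'=\tau W$. Hence
$$B'=B,\qquad\varepsilon'W_0'^2=\varepsilon W^2,\qquad\lambda'>\lambda.\tag{A6}$$

**Lemma A.3.** *Let $q=\max(1-\Delta\tau^2,0)$ and $\tilde G=\frac\lambda{\lambda'}\Delta^2G_0'+\frac{yq^2}{2a}$. Then $G-\tilde G\ge ya^2\Delta^2/16$.*

**Proof:** Put $\theta=\tau\Delta$ and $\omega=1-\theta$, so that $q\le\omega<a$. Note that $S\Delta\le1$. With $U'=\theta^2D'/(1+y')$ we have
$$\frac{\lambda\Delta^2G_0'}{\lambda'y}=\theta^2\frac\lambda{\lambda'}+\lambda U'\le\lambda\theta^2+\varepsilon\Delta^2+\lambda U',$$
because $\lambda\le(\lambda+\varepsilon')\lambda'$. It therefore suffices to show
$$Z:=\frac1S-\varepsilon\Delta^2-\lambda\theta^2+\lambda(U-U')\ge\frac{q^2}{2a}+\frac{a^2\Delta^2}{16}.$$

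The last factor in (A5) is at least $\frac{1+2\lambda}3(\tau^2+\tau+1)$. Also $\theta^2D'=\Delta^2D\,[1+(\tau^3-1)(\tau^3+1)]$. These facts give
$$D(\tau^3-1)\le\frac{3\omega}{(1+2\lambda)\tau}\le\frac{\omega}{\lambda\tau},\qquad\theta^2D'\le\frac D{S^2}+\frac{6\theta^2\omega}{1+2\lambda}.\tag{A7}$$
Moreover,
$$\theta^2\omega\le\frac\omega{(1+\omega)^2}\le\frac a{S^2}.\tag{A8}$$

*Case 1: $S\theta^2\tau^2\le1$.* By (A7) and (A8), $\theta^2D'\le(D+2a/\lambda)/S^2$. Therefore
$$\frac1U=\frac{S^2}{D+2a/\lambda}+\varepsilon S\le\frac1{\theta^2D'}+\frac\varepsilon{\theta^2\tau^2}=\frac1{U'} .$$
Since $\Delta^2\le\theta^2=\Delta(1-q)$, we get
$$Z\ge\frac1S-\theta^2=\frac{a^2}2+\Delta q+\frac{a^2\Delta}{2S}\ge\frac q2+\frac{a^2\Delta}4 .$$
This suffices, as $q\le a$.

*Case 2: $S\theta^2\tau^2>1$.* Here $q\le1-S^{-1/2}\le a/2$. Also $\Delta\tau^4>1$, so $\omega<1-\tau^{-3}$, and (A7) gives $\lambda D<\tau^{-4}<\Delta$. It follows that $D\le\Delta+y$ and $1+y\le1/\lambda$. The first of these yields
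$$U\ge\frac{D+2a}{S(S+y)}\ge\frac{D+2a}{S^2(1+y)} .$$
As $U'\le\theta^2D'/(1+y)$, the second together with (A7) and (A8) yields
$$U-U'\ge2\lambda\Big(\frac a{S^2}-\theta^2\omega\Big)-\frac{4\varepsilon}{1+2\lambda}\theta^2\omega .$$
Insert this and $1/S-\Delta^2\ge a/S$ into $Z$, and collect terms:
$$Z\ge\frac{\varepsilon^2a}S+\frac{\lambda^2a\Delta}{S^2}+\lambda\omega^2(1+2\theta)-2\lambda\varepsilon\frac{1-2\lambda}{1+2\lambda}\theta^2\omega .$$
Since $4\lambda(1-2\lambda)\le\varepsilon$, the subtracted term is at most $\varepsilon^2a/(2S)$ by (A8). Next use $\frac1{2S}\ge\frac14+\frac\Delta8$, $\frac1{S^2}\ge\frac14+\frac\Delta4$ and $\varepsilon^2+\lambda^2\ge\frac12$ to obtain
$$Z\ge\varepsilon^2\frac a4+\lambda^2\Big(\frac{a\Delta}4+\omega^2\Big)+\frac{a\Delta^2}{16}.$$
Finally, $a/4\ge q^2/a$ and $\omega\ge q$. So the first two terms sum to at least $(\varepsilon^2+\lambda^2)q^2/a\ge q^2/(2a)$. ∎

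**Proof of Theorem 5.3:** (a) If $\delta=0$, then $\alpha+\tilde\nu^2\ge\lambda(\alpha+\beta)$, so $F_{12}(\lambda)\le\lambda F_{12}(1)$. Now let $\delta\ne0$.

*Let $a<1$.* Take $q$ and $\tilde G$ from Lemma A.3, and set
$$z=z_0',\qquad p'=1+y'-z\ge0,\qquad p=\Delta p'+qy .$$
Lemma A.1 gives $\lambda z^2\le\lambda'z^2\le1$. Further,
$$0<\Delta+y=\Delta(1+y')+y(1-\Delta\tau^2)\le z\Delta+p.$$
By Cauchy–Schwarz and (A2),
$$z^2\beta+\frac{p^2}{\tilde G}\le z^2\beta+\frac{\lambda'}\lambda\frac{p'^2}{G_0'}+2ay\le\frac{\lambda'H'}\lambda+2ay .$$
Admissibility at $(\delta',\varepsilon')$ and (A6) give $\lambda'H'\le B+\varepsilon W^2$. So (A4) holds, and Lemmas A.2 and A.3 show that $F_{12}$ is peaked.

*Let $a\ge1$.* Take $p=y$ and $\tilde G=y/S$. Then $G-\tilde G=\lambda\varepsilon DU$, and $U$ is bounded away from zero. Since $2a-S=|\Delta|$, condition (A4) follows from
$$z^2\beta-|\Delta|y\le B/\lambda .$$
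If $|\Delta|\le2y$, then $z=0$ satisfies all conditions of Lemma A.2, because $B$ is a variance.

Otherwise take $z=1-2y/|\Delta|\in(0,1)$, so that $|\Delta+y|=z|\Delta|+p$. By (2),
$$\rho^2:=\frac{\gamma^2}\beta\le1-\frac1{2\beta}\le\min\Big(1,\frac\beta2\Big)\le\sqrt{\beta/2}.$$
From $4|\delta\gamma|\le\beta+4D\rho^2$ we get $B\ge\lambda\beta-4y(\rho^2-\varepsilon)\ge\lambda(\beta-4y\rho^2)$. Hence
$$z^2\beta-|\Delta|y\le\beta-y\Big(\frac{2\beta}{|\Delta|}+|\Delta|\Big)\le\beta-4y\sqrt{\beta/2}\le\frac B\lambda ,$$
and Lemma A.2 applies.

(b) Choose $(\delta,\varepsilon)$ with $\Phi<0$. Let $Y$ have the standardized law of $P_2$. Represent $P_2$ by $\delta+Y$ and $P_1$ by $\sqrt a\,Y$. Multiply (A1) by $(\alpha+\tilde\nu^2)/\lambda>0$ and let $a\to0$. The product tends to $(\beta^{-1}+G_0)\Phi<0$. So $F_{12}$ overshoots for small $a>0$. ∎

**Proof of Corollary 5.4:** (a) The cases $\delta=0$ and $\Delta=0$ of the last proof did not use admissibility.

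(b) Third moments enter $F_{12}$ only through the summand $4\lambda\varepsilon\delta(\mu_2^{\{3\}}-\mu_1^{\{3\}})\ge0$ of $\tilde\nu^2$. Symmetrizing each law about its expectation removes this summand. This does not decrease $F_{12}(\lambda)$, and it leaves $F_{12}(1)$ and $\kappa_2$ unchanged. Apply Theorem 5.3(a) to the symmetrized laws. ∎

### ad Section 6

**Proof of Theorem 6.1:** Equip $\mathbb R^2$ with the inner product given by $\Sigma_1+\Sigma_2$. For $v=(v_1,w)$ put
$$s_1=v_1+w\mu_1^{\{3\}}/a,\qquad s_2=v_1+w\gamma,\qquad\zeta_u=\sigma_u^4(\kappa_u-\gamma_u^2-1)>0.$$
Then $\|v\|^2=as_1^2+s_2^2+(\zeta_1+\zeta_2)w^2$. Let $v^*=(\Sigma_1+\Sigma_2)^{-1}(\delta,\Delta)^{\mathsf T}$, and set
$$M=\|v^*\|^2=F^\Gamma_{12}(1),\qquad\Lambda=\langle v,v^*\rangle=v_1\delta+w\Delta,\qquad R=\|v-v^*\|^2,$$
$$b=2\delta w,\qquad A=a(s_1-b)^2+\zeta_1w^2,\qquad N=(3\zeta_1+\zeta_2)w^2 .$$

The value $F_{12}^\Gamma(\lambda)$ is the maximum of $2g^{\mathsf T}\vartheta-g^{\mathsf T}(\Sigma_1+\tilde\Sigma)g$ over $g\in\mathbb R^2$. Write $g=(v_1-\varepsilon b,w)$. Then
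$$g^{\mathsf T}\vartheta=\lambda(\Lambda-wy),\qquad g^{\mathsf T}\Sigma_1g=\lambda(as_1^2+\zeta_1w^2)+\varepsilon A-\lambda\varepsilon ab^2,$$
$$g^{\mathsf T}\tilde\Sigma g=\varepsilon A+\lambda(s_2^2+\zeta_2w^2)+\lambda\varepsilon(\Lambda-wD)^2 .$$
The last expression is the variance of $(v_1-\varepsilon b)X+w(X-\lambda\delta)^2$ under $\tilde P$, computed by conditioning on the component. It follows that $M-F^\Gamma_{12}(\lambda)=\lambda\varepsilon\min_v\mathcal E$, where
$$\mathcal E=\Omega+2wD+(\Lambda-wD)^2-ab^2+\frac{2A}\lambda,\qquad\Omega=\frac M\lambda+\frac R\varepsilon .\tag{A9}$$

We bound $\mathcal E$ from below by a positive constant. Note that $\Omega\ge(\sqrt M+\sqrt R)^2\ge\|v\|^2$. From $2wD+(\Lambda-wD)^2\ge2\Lambda-1$ and $2\Lambda=M+\|v\|^2-R$ we get
$$\mathcal E\ge\frac M\lambda+\lambda\Omega-1+\|v\|^2-ab^2+\frac{2A}\lambda .\tag{A10}$$
Let $\mathbf e=(S^{-1/2},0)$, a unit vector, and $e=\langle v^*,\mathbf e\rangle^2=D/S\le M$. Under assumption (b),
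$$N\ge\tfrac12(1+3a^2)w^2\ge aSw^2,\qquad\text{hence}\qquad ab^2=4eaSw^2\le4eN.\tag{A11}$$

*Step 1: $M>2/3$.* For $\chi\in[0,1]$ we have $\lambda\Omega\ge(1-\chi)M+\chi\lambda\|v\|^2$. Insert this in (A10) and minimize over $s_1$ and $s_2$:
$$\mathcal E\ge(2-\chi)M-1+N+ab^2\Big[\Big(\frac1{1+\chi\lambda}+\frac\lambda2\Big)^{-1}-1\Big].$$
For $\chi=1$ the square bracket is nonnegative. So $\mathcal E\ge M-1$, which proves (a).

From now on assume (b) and $M\le1$. For $\chi=1/2$ the bracket is at least $-1/7$. Then (A11) gives $\mathcal E\ge\frac32M-1$, which is positive for $M>2/3$.

*Step 2: $M\le2/3$ and $wD\ge0$.* By (A11), $N\ge\frac38ab^2$. Hence $\|v\|^2+2A\ge\frac23ab^2+N\ge\frac{25}{24}ab^2$. Since $\Omega\ge\frac{24}{25}\|v\|^2+\frac1{25}M$, (A9) gives $\mathcal E\ge M/25$.

*Step 3: $M\le2/3$ and $wD<0$.* Put
$$j=\langle v^*,\mathbf e\rangle\langle v^*-v,\mathbf e\rangle=\frac{\delta(\delta-as_1-s_2)}S\le\sqrt{MR}.$$
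Minimizing over $s_1$ and $s_2$ shows
$$\Psi:=\|v\|^2+2j+2A-ab^2\ge e+\tfrac83ae|w|+N-\tfrac13ab^2\ge e .$$
We have $M/\lambda+\lambda\Omega=2M+\frac\varepsilon\lambda M+\frac\lambda\varepsilon R\ge2e+2j$. So (A10) gives $\mathcal E\ge\Psi+2e-1\ge3e-1$, which settles $e>1/3$.

Let $e\le1/3$. Reverse the $\mathbf e$-component of $v-v^*$ and add $v^*$. The resulting vector has squared norm $\|v\|^2+4j$, which is therefore at most $(\sqrt M+\sqrt R)^2\le\Omega$. Averaging with $\|v\|^2\le\Omega$ gives $\Omega\ge\|v\|^2+2j$. By (A9) and (A11),
$$\mathcal E\ge\Psi-2eS|w|\ge e-2e|w|+\big(\tfrac12+\tfrac32a^2-\tfrac49aS\big)w^2 .$$
The coefficient of $w^2$ is at least $\frac12-\frac49a+a^2\ge\frac25$. Thus $\mathcal E\ge e-\frac52e^2\ge e/6$. ∎

For an overshoot, take $\gamma=129/32$, $\zeta_2=2^{-10}$ and $\delta=1/4$, and let $a\to0$ within the location-scale family. At $v=v^*$ we get $w\to(1-\gamma\delta)/\zeta_2=-8$ and $M\to1/8$. So $\mathcal E\to\frac1{8\lambda}-1+\frac{25}{64}$, which is negative for $\lambda\ge1/2$.

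### ad Section 7

**Proof of Theorem 7.2:** Let $m_k\in\mathbb R^8$ collect the uncentered empirical moments of orders one to four of both windows. Then $d(J_k)^2=nh\,\varphi(m_k)$ for a rational function $\varphi$. The strong law of large numbers, applied to blocks of one period, gives $\max_k|m_k-m(k/n)|\to0$ almost surely. The limit $m$ is continuous and piecewise linear.

At every time one of the windows lies in a single section. So $\varphi$ is smooth near the range of $m$, and almost surely
$$\max_k\Big|\frac{d(J_k)^2}{nh}-f(k/n)\Big|\to0,\qquad f=\varphi\circ m.\tag{A12}$$
On either side of $c_u$, the function $f$ is the corresponding profile at $\lambda=1-|t-c_u|/h$. It is positive for $|t-c_u|<h$, and it vanishes outside these intervals. Also, $\mathscr R^c$ eventually lies between two centered discs with radii proportional to $Q_n$, uniformly in $k$.

(a) *Localization.* Fix $c=c_u$, and let $k_u^*$ be the smallest maximizer of $d(J_k)$ over $|k-nc|\le nh$. By (A12), $k_u^*/n\to c$ almost surely. For $1\le i\le nh$ set
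$$g_{n,i}=\frac{nh}i(m_{nc-i}-m_{nc}),\qquad g=m(c-h)-m(c).$$
Each coordinate of $g_{n,i}$ is a difference of two averages over $i$ consecutive indices. Each of these blocks lies in one section and has an endpoint that does not depend on $i$. By periodicity, only finitely many laws of such sequences of averages occur as $n$ varies. So the strong law gives, for every $\eta>0$,
$$\lim_{I\to\infty}\ \sup_n\ \mathbb P\Big(\max_{I<i\le nh}|g_{n,i}-g|>\eta\Big)=0 .$$

Let $F$ be the profile to the left of $c$. As it is peaked, $\nabla\varphi(m(c))\cdot g=-F'(1)<0$. By the mean value theorem,
$$d(J_{nc-i})^2-d(J_{nc})^2=i\,\nabla\varphi(\bar m_{n,i})\cdot g_{n,i},$$
with $\bar m_{n,i}$ between $m_{nc-i}$ and $m_{nc}$. For small $\eta'>0$, these points are eventually close to $m(c)$ for all $i\le\eta'n$. Thus, for large $I$ and $n$, the difference is negative for all $I<i\le\eta'n$ with probability arbitrarily close to one. The same argument applies to the right of $c$. Hence $k^*_u-nc_u=O_P(1)$.

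*The algorithm.* Fix $I$ and work on the event $\max_u|k_u^*-nc_u|\le I$. Call $k$ *inner for $u$* if $|k-nc_u|<nh-I$, and *outer* if it is inner for no $u$.

For outer $k$, the differences between the window means of $X_i$, and of $X_i^2$, have expectation $O(1/n)$. By Kolmogorov's inequality they are $O_P(n^{-1/2})$ uniformly in $k$. So $J_k=O_P(1)$ uniformly over outer $k$. With probability tending to one, therefore, no outer $k$ has $J_k\in\mathscr R$, while every $k_u^*$ has, by (A12).

Selecting $k_u^*$ removes all indices that are inner for $u$, and none that are inner for another change point. By induction, the algorithm selects exactly the $k_u^*$. Letting $I\to\infty$ proves (3).

(b) The maximizers of $f$ form a compact subset of $\{t:0<|t-c|<h\}$. By (A12) there is $\eta>0$ such that, almost surely for large $n$, the first selected index satisfies $\eta\le|\hat k/n-c|\le h-\eta$. Its selection removes every $k$ with $|k/n-c|<\eta$.

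It does not remove the index nearest to $nt$, where $t$ lies at distance $h-\eta/2$ from $c$ on the opposite side. As $f(t)>0$ and $Q_n=o(\sqrt n)$, the statistic at that index eventually lies in $\mathscr R$. So a second estimate is selected. ∎

**Proof of Theorem 7.3:** Theorems 5.3(a) and 7.2(a) show that (iii) implies (ii), and (ii) implies (i). If (iii) fails, Theorems 5.3(b) and 7.2(b) provide a process with one change point that violates (i). The last assertion follows from Theorems 6.1(b) and 7.2(a). ∎
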